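# LINEAR AND SEMIDEFINITE PROGRAMS FOR LONG RUN AVERAGE OPTIMAL CONTROL NEED SUPERPOLYNOMIAL SIZE ON AN OPEN SET OF CONTROLLABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonempty $C^3$-open set of completely controllable systems on a ball in $\mathbb R^6$ whose long run average problems have no efficient linear or semidefinite programming approximation. The programs considered have constraints independent of the running cost and an objective depending linearly on it. For every system in the set and every small $\epsilon$, such a program must have size at least $\exp(\epsilon^{-c})$ to give the optimal value within $\epsilon$ for all costs of unit Lipschitz norm. Here $c>0$ is a constant. The set contains polynomial control-affine systems. The same bound holds for extremal time averages of an open set of uncontrolled vector fields. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, none of these systems admits an algorithm that approximates the value from a table of the cost in time polynomial in $1/\epsilon$.

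**Key words.** long run average optimal control, occupational measures, linear programming, semidefinite programming, extension complexity, blenders

**AMS subject classifications.** 49M20, 90C05, 90C22, 37D30, 68Q17

## 1. Introduction and description of the problem

Consider the control system

$$\dot y(\tau)=f(u(\tau),y(\tau)),\qquad u(\tau)\in U,\quad y(\tau)\in Y, \tag{1}$$

with $U$ and $Y$ compact, and the problem of minimizing the long run average of a cost $g(u,y)$. Write $\gamma(g)=\int g\,d\gamma$. Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ with $\gamma(\nabla\phi\cdot f)=0$ for all $C^1$ functions $\phi(y)$, and put

$$G^*(g)=\min_{\gamma\in W}\gamma(g). \tag{2}$$

Gaitsgory and Rossomakhine [13] proved that, under a relaxation hypothesis, $G^*(g)$ is the limit of the optimal averages over long intervals. Under a controllability hypothesis, they also approximated $W$ by polytopes built from a grid and finitely many test functions $\phi$. One such polytope serves all costs at once.

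Their results do not say how large the polytope must be. A grid of step $\epsilon$ has polynomially many points in fixed dimension, so one may hope that well-chosen test functions give accuracy $\epsilon$ with a program of size polynomial in $1/\epsilon$. Failing that, one may hope that auxiliary variables or semidefinite constraints achieve this, or that the exceptions are nongeneric. We show that all these hopes fail in dimension six.

The approach of [13] has been extended to duality [11] and to nonergodic problems [6]. Its semidefinite counterparts are used in optimal control [20] and for bounding time averages of differential equations [18, 26]. Convergence rates for particular moment hierarchies, under regularity assumptions, are given in [17, 24]. The classical complexity bounds for discounted stochastic control with Lipschitz transition densities are polynomial in $1/\epsilon$ in fixed dimension [9].

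Hardness results such as those of [1] let the system and its dimension vary. A single, specially designed system can simulate a Turing machine [22], and the simulation can tolerate errors in the initial state [10]. On the other hand, noise tends to destroy computational intractability [8]. In the present paper the system is fixed, may be any member of an open set, and can be steered between any two states in bounded time. We know of no earlier superpolynomial bound valid for all linear programming approximations of (2) for a fixed system.

We use the theory of extended formulations [28, 12, 16, 7], and in particular a theorem of Lee, Raghavendra, and Steurer [21]. Our contribution is to show that $W$ has faces that project onto arbitrary subset sum cones, up to scaling, with a polynomial error bound. The construction uses skew products over a horseshoe, as in [15], and the blender mechanism of Bonatti and Díaz [5]. Blenders have been applied to jets in [4] and to tangent planes in [3]. Here the mechanism is applied to the secant joining two orbits and to its derivative.

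Section 2 states the main results. Section 3 defines the systems. Section 4 shows how their trajectories add integers, and section 5 translates this into a property of $W$. The proofs are collected in section 6.

## 2. Finite-dimensional programs and their size

Let $\|g\|$ be the larger of $\max|g|$ and the Lipschitz constant of $g$ on $U\times Y$. A *program of size $J$* consists of

- a nonempty intersection $P$ of an affine space with the cone of positive semidefinite $J\times J$ matrices, and
- a linear map $g\mapsto\ell_g$ from Lipschitz costs to affine functions on $P$.

The program has *accuracy $\epsilon$* if

$$\Big|\inf_{X\in P}\ell_g(X)-G^*(g)\Big|\le\epsilon\|g\|\qquad\text{for all Lipschitz } g. \tag{3}$$

Diagonal matrices give linear programs with $J$ nonnegative variables. In particular, problem (40) of [13] is a program whose size is the number of grid points, whatever the grid and the test functions. The data of a program may depend on $f$ and $\epsilon$ in any way, and its error may have either sign.

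**THEOREM 1.** *Let $U=[0,1]^7$. There exist a closed ball $Y\subset\mathbb R^6$, a nonempty open set $\mathcal O\subset C^3(U\times Y;\mathbb R^6)$, and $c,\epsilon_0>0$ such that the following hold for every $f\in\mathcal O$.*

(i) *Any point of $Y$ can be steered to any other within $Y$, in uniformly bounded time. Assumptions 1 and 2 of* [13] *are satisfied.*

(ii) *Every program of accuracy $\epsilon\le\epsilon_0$ has size at least $\exp(\epsilon^{-c})$.*

(iii) *Statement* (ii) *also holds for the uncontrolled system $\dot y=f(0,y)$, that is, with $U$ replaced by $\{0\}$.*

*The set $\mathcal O$ contains control-affine polynomial systems with rational coefficients.*

*Proof.* The proof is in section 6. □

*Remark 1.* Rounding measures to a grid shows that, for small $\epsilon$, the set $W$ has an $\epsilon$-net of at most $\exp(\epsilon^{-14})$ elements in the norm dual to $\|\cdot\|$. The convex hull of this net is a linear program of accuracy $\epsilon$. Hence the least possible size $J$ satisfies $\log\log J\asymp\log(1/\epsilon)$ on $\mathcal O$. Up to the value of the exponent, no program improves on enumeration.

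The next statement applies to moment relaxations, which accept only polynomial costs.

**COROLLARY 2.** *There is a constant $C$ such that the following holds for the systems in Theorem 1*(ii), (iii) *and all large $J$. Consider a program of size $J$ whose objectives $\ell_g$ are defined only for polynomials of degree at most $(\log J)^C$. Then for one such polynomial with $\|g\|=1$, the left side of* (3) *exceeds $(\log J)^{-C}$.*

*Proof.* Suppose not. Extend a Lipschitz cost to a cube containing the convex set $U\times Y$ by nearest point projection, and take its Bernstein polynomial of total degree at most $d=(\log J)^C$. This operation is linear, increases $\|g\|$ by a bounded factor, and changes $g$ by at most a constant times $d^{-1/2}\|g\|$. We obtain a program of size $J$ and accuracy a constant times $(\log J)^{-C/2}$. For $C>2/c$ this contradicts Theorem 1. □

Methods that adapt their constraints to the cost are not programs in the above sense. For them we have a conditional result. For each $\epsilon$ with $1/\epsilon$ an integer, fix an $\epsilon/4$-net of $U\times Y$ with polynomially many points. An *$\epsilon$-table* of $g$ lists its values on this net, with errors at most $\epsilon/4$.

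**THEOREM 3.** *Fix any one of the systems in Theorem 1*(ii), (iii). *Suppose that an algorithm, given an $\epsilon$-table of any $g$ with $\|g\|\le1$, returns $G^*(g)$ within $\epsilon$ in time polynomial in $1/\epsilon$. Then $\mathrm{NP}\subset\mathrm{P/poly}$.*

*Proof.* The proof is in section 6. □

*Remark 2.* These statements concern the worst cost for a given accuracy. They do not exclude fast convergence for a particular cost. We have not tried to optimize the dimension or the exponent $c$.

## 3. An open set of controllable systems

We use the maximum norm $|\cdot|$ for vectors and for the entries of matrices, and $|\cdot|_1$, $|\cdot|_2$ for the other two usual norms. The symbol $O(\cdot)$ hides only absolute constants. Constants $C,C_0,C_1,\dots$ may depend on the model system defined below, but are uniform over its small perturbations.

Fix a small absolute constant $\rho>0$ with $1/\rho$ an integer. An *ordinary symbol* is a tuple $\alpha=(A,a,B,b,\beta,l)$ in which

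- $A,B\in\mathbb R^{2\times2}$ and $a,b\in\mathbb R^2$ have entries in $\rho^2\mathbb Z\cap[-2\rho,2\rho]$;
- $\beta\in\{0,1\}$;
- $l\in\{0,1,\#\}$ is the *label*.

There are also three *reset symbols*, one for each label. Assign distinct numbers $c_\alpha\in[-\frac12,\frac12]$ to all symbols. Fix $0<\mu\le\rho/10$ such that these numbers are at least $100\mu$ apart.

Write $z=(\xi,\zeta,s,v)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^2$, and let $e_1,e_2$ be the unit vectors in the directions $v_1,v_2$. On the *box*

$$\Pi_\alpha=\{|\xi-c_\alpha|\le40\mu,\ \ |\zeta|,|s|,|v|\le6\}$$

of an ordinary symbol, define $z'=F_0(z)$ by

$$\xi'=\frac{\xi-c_\alpha}{\mu},\qquad \zeta'=\mu\zeta+c_\alpha,\qquad s'=\frac s2+\beta,\qquad v'=v+Av+a+s(Bv+b). \tag{4}$$

For a reset symbol, keep the first two formulas and put $s'=s/2$, $v'=v/2$. The map $F_0$ embeds the union $\Pi$ of the boxes in $\mathbb R^5$.

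Near $\Pi$, the map $F_0$ is the time one map of a smooth vector field $V(\theta,z)$ that is 1-periodic in time $\theta$ and supported in some cube $|z|<R_0$. To obtain $V$, first move $(s,v)$ linearly to $(s',v')$ with $(\xi,\zeta)$ frozen. Then carry the disjoint $(\xi,\zeta)$-rectangles to their disjoint images by an isotopy of the plane, with $(s,v)$ frozen. Such an isotopy exists because the maps of the rectangles preserve orientation. Finally, cut off away from the moving boxes.

Embed the solid torus $(\mathbb R/\mathbb Z)\times\{|z|\le R_0\}$ in $\mathbb R^6$ by

$$(\theta,z)\mapsto\big((2R_0+\xi)\cos2\pi\theta,\ (2R_0+\xi)\sin2\pi\theta,\ \zeta,\ s,\ v\big).$$

Extend the image of the field $(1,V)$ to a smooth field $f_0$ supported in a ball $|y|_2<R$ that contains the solid torus. Let $n_1=e_2,n_2,\dots,n_7$ be the vertices of a regular simplex centered at the origin. Let $\chi$ be smooth, equal to $0$ for $|y|_2\le R$ and to $1$ for $|y|_2\ge R+1$. With $K=1+\max|f_0|_2$, the *model system* is

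$$f^0(u,y)=f_0(y)+K\sum_{j=1}^7u_j\big[(1-\chi(y))e_2+\chi(y)n_j\big],\qquad Y=\{|y|_2\le R+3\}. \tag{5}$$

The set $\mathcal O$ is a sufficiently small open $C^3$-neighborhood of $f^0$. Since $f^0$ is affine in $u$, it contains polynomial systems of the kind stated in Theorem 1.

**PROPOSITION 4.** *Statement* (i) *of Theorem 1 holds for $f\in\mathcal O$.*

*Proof.* The proof is in section 6. □

From now on $f\in\mathcal O$ is fixed. In the solid torus, $\frac12\le\dot\theta\le2$ for all controls. Let $F:\Pi\to\mathbb R^5$ be the return map of $\dot y=f(0,y)$ to the section $\theta=0$. It is $C^3$-close to $F_0$, and hence bi-Lipschitz on $\Pi$. A *relaxed trajectory* is a solution in $Y$ of $\dot y=\int f(u,y)\,\nu_\tau(du)$, where the $\nu_\tau$ are probability measures on $U$.

**LEMMA 5.** *Let a relaxed trajectory cross the section at a point $z$ of a box, at distance at least $\mu/2$ from its boundary, and cross it next at $z'$. Put $m=K\iint|u|_1\nu_\tau(du)\,d\tau$, integrated between these crossings. If $m$ is below a fixed constant, then $|z'-F(z)|\le Cm$. If, in addition, the box is ordinary, then*

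$$z'=F(z)+m\,(e_2+O(\rho)). \tag{6}$$

*Proof.* For small $m$, the trajectory stays near the uncontrolled arc from $z$. On a neighborhood of this arc, with $\theta\in[0,1]$, let $\Theta(y)$ be the point at which the uncontrolled flow from $y$ reaches $\theta=1$. The derivative of $\Theta$ along the trajectory is $\int D\Theta\,[f(u,y)-f(0,y)]\,\nu_\tau(du)$.

For the model, the bracket equals $K|u|_1e_2$. Moreover, $D\Theta\,e_2=e_2+O(\rho)$ for an ordinary box. Indeed, throughout the isotopy $v$ does not affect the other coordinates, and its derivative with respect to its initial value is $I+O(\rho)$. For $f\in\mathcal O$, the bracket changes by an arbitrarily small multiple of $|u|_1$, and $D\Theta$ changes arbitrarily little. Integration gives both claims. □

## 4. Pseudo-orbits that add integers

The mechanism is visible in (4). A symbol with $\beta=1$ writes a unit into $s$. If it is followed by symbols with $A=B=0$, $a=0$, $\beta=0$, and vectors $b_0,b_1,\dots$, then $v$ gains $\sum_t2^{-t}b_t$. Thus one binary choice adds a prescribed number with exponentially high precision. For a perturbed system, the digits will be chosen by feedback. The sum accumulates along $e_1$, while the control can push only along $+e_2$, up to a small angle. This will prevent the control from correcting a wrong sum.

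Put $\lambda=1+\rho$. Let $N$ be a large integer, and let $\kappa\in\mathbb Z^n$ satisfy

$$1\le n\le N,\qquad |\kappa|_1\le\lambda^{N/4}. \tag{7}$$

Put $t_i=2Ni$ for $i=1,\dots,n$. Put also $T_1=(2n+2)N$ and $T=T_1+N\le5N^2$. Discrete time $t$ is taken modulo $T$ and represented in $[0,T)$. Define

$$\lambda_t=\begin{cases}\lambda^{-1},&0\le t<N,\\ 1,&N\le t<T_1-N,\\ \lambda,&T_1-N\le t<T_1,\\ 1/2,&T_1\le t<T,\end{cases}\qquad D_t=\operatorname{diag}(\mu^{-1},\mu,\tfrac12,\lambda_t,\lambda_t).$$

The four phases erase the initial value of $v$, form the sum, magnify it, and reset the state.

**PROPOSITION 6.** *For large $N$ and $\kappa$ as in* (7), *there exist points $z_t^\omega\in\Pi$ and $5\times5$ matrices $E_t^\omega=I+O(\rho)$, indexed by $t$ and $\omega\in\{0,1\}^n$, with the following properties.*

(i) *Each $z_t^\omega$ is at distance at least $\mu$ from the boundary of its box. The box is ordinary for $t<T_1$.*

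(ii) *Up to errors of size at most $C(2/3)^N$,*

$$F(z_t^\omega)=z_{t+1}^\omega+\begin{cases}\omega_i\kappa_i\lambda^{-N}E_{t+1}^\omega e_1,&t=t_i,\\0,&t\notin\{t_1,\dots,t_n\},\end{cases} \tag{8}$$

$$(E_{t+1}^\omega)^{-1}DF(z_t^\omega)E_t^\omega=D_t+K_t^\omega. \tag{9}$$

*Here $K_t^\omega=O(\rho)$, and the last two columns of $K_t^\omega$ vanish for $t<T_1$.*

(iii) *If $|t-t_i|<N$, then $z_t^\omega$ depends only on $\omega_i$, and its two values differ by at most $C(2/3)^{|t-t_i|}$. For $t=t_i$ they lie in different boxes. At the remaining times, $z_t^\omega$ does not depend on $\omega$.*

(iv) *$|z_t^\omega-z_{t'}^{\omega'}|\ge N^{-C_1}$ whenever $t\ne t'$.*

*Proof.* The proof is in section 6. □

Whether one of these pseudo-orbits can be followed by the system is decided by a subset sum equation.

**PROPOSITION 7.** *The following hold for large $N$.*

(i) *If $\kappa\cdot\omega=0$, then $F$ has a $T$-periodic orbit within $C\lambda^{-N/4}$ of $(z_t^\omega)$.*

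(ii) *Suppose that $y_0,\dots,y_{T_1}\in\mathbb R^5$ satisfy $|y_t-z_t^\omega|\le T^{-2}$. Suppose also that $y_{t+1}=F(y_t)+m_t(e_2+O(\rho))$ as in* (6), *with $m_t\ge0$. Then $\kappa\cdot\omega=0$.*

*Proof.* The proof is in section 6. □

## 5. Subset sum cones and occupational measures

Let $\mathcal K\subset\mathbb R^n$ be the convex cone generated by the solutions $\omega\in\{0,1\}^n$ of $\kappa\cdot\omega=0$. The next proposition contains everything about the dynamics that the lower bounds require.

**PROPOSITION 8.** *For large $N$ and $\kappa$ as in* (7), *there exist functions $\psi\ge0$ and $\pi=(\pi_1,\dots,\pi_n)$ on $U\times Y$, with $\|\psi\|,\|\pi_i\|\le N^{C_0}$, that have the following properties.*

(i) *For every solution $\omega$ there is $\gamma_\omega\in W$, supported in $\{u=0\}$, such that $\gamma_\omega(\psi)=0$ and $\gamma_\omega(\pi)=\omega/\tau_\omega$, where $0<\tau_\omega\le10N^2$.*

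(ii) *Every $\gamma\in W$ satisfies*

$$\operatorname{dist}(\gamma(\pi),\mathcal K)\le N^{C_0}\sqrt{\gamma(\psi)}. \tag{10}$$

*Proof.* The proof is in section 6. □

*Remark 3.* The set $W$ of the uncontrolled system is contained in that of the controlled one, and it contains all the $\gamma_\omega$. Hence Proposition 8 holds for it too.

## 6. Proofs for sections 2, 3, 4, and 5

*Proof of Proposition 4.* In the shell $R+1\le|y|_2\le R+3$, the map $f^0(\cdot,y)$ is linear and onto, and it vanishes at the center of $U$. By the inverse function theorem, $f(U,y)$ contains a fixed ball about the origin for all $f\in\mathcal O$ and all $y$ in the shell. Every sufficiently slow Lipschitz curve in the shell is therefore an admissible trajectory.

The control $u=(1,0,\dots,0)$ gives $\dot v_2\ge\frac12$ everywhere. It connects each inner point to the shell in bounded time, both forward and backward. This proves controllability. Assumption 2 of [13] follows by [13, Proposition 8(ii)].

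Assumption 1 requires that relaxed and ordinary controls give asymptotically equal optimal averages. We show that they give equal values on each finite interval. Let $\chi_1\ge0$ be smooth, equal to $0$ for $|y|_2\le R+2$ and to $1$ near $\partial Y$. Apply the map $y\mapsto y-\varepsilon^2\chi_1(y)y$ to a relaxed trajectory. Also multiply its speed by $1-\varepsilon$ whenever the original point has $|y|_2>R+2$.

At these moments the velocity of the new curve $\tilde y$ differs from $(1-\varepsilon)\int f(u,\tilde y)\,\nu(du)$ by at most $C\varepsilon^2$. It is therefore generated by $(1-\varepsilon)\nu+\varepsilon\delta_{\tilde u}$ for a measurable selection $\tilde u$. Thus $\tilde y$ is a relaxed trajectory in the interior of $Y$, and its average cost tends to the original one as $\varepsilon\to0$. Interior relaxed trajectories and their costs are approximated by ordinary ones, by the relaxation theorem [27]. □

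For Proposition 6 we need a standard graph transform estimate. Let $Q$ denote the cube $[-1,1]^k$ of the appropriate dimension. The *slope* of a function $h$ is its Lipschitz constant $\operatorname{Lip}h$.

**LEMMA 9.** *Let $H_0(p,q)=(L(p-p_0),G(q))$, where $|p_0|\le\frac12$, the operator norm of $L^{-1}$ is at most $2\mu$, and $\operatorname{Lip}G\le1/(6\mu)$ on a set $\mathcal Q$. Let $H-H_0$ be bounded by $\eta\le\mu$ and $\eta$-Lipschitz on $\{|p-p_0|\le10\mu\}\times\mathcal Q$.*

*If $h:Q\to\mathcal Q$ has slope at most $1$, then $H$ maps a part of its graph, lying over $|p-p_0|\le10\mu$, bijectively onto the graph of a function $h'$ on $4Q$. The inverse is $3\mu$-Lipschitz, and*

$$\operatorname{Lip}h'\le\tfrac12(\operatorname{Lip}h+\eta),\qquad \sup|h'-G(h(0))|\le\operatorname{Lip}G\,\operatorname{Lip}h+\eta. \tag{11}$$

*For two such functions,*

$$\sup|h_1'-h_2'|\le(\operatorname{Lip}G+\eta)(1+\eta)\sup|h_1-h_2|. \tag{12}$$

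*Proof.* Let $H_1$ be the first component of $H-H_0$. For $p'\in4Q$, the map

$$p\mapsto p_0+L^{-1}\big(p'-H_1(p,h(p))\big)$$

is a contraction of $\{|p-p_0|\le10\mu\}$. Its fixed point is a $3\mu$-Lipschitz function of $p'$. Substitution in the second component gives (11).

For two graphs and the same $p'$, the preimages satisfy $|p_1-p_2|\le2\mu\eta|q_1-q_2|$ and $|q_1-q_2|\le\sup|h_1-h_2|+|p_1-p_2|$. This gives (12). □

*Proof of Proposition 6.* First prescribe the labels. Write consecutive groups, each consisting of $\#$ followed by the number of the group in $\lceil\log_2T\rceil$ binary digits. Fill the last, incomplete group with $\#$'s to reach length $T$. Every cyclic window of length $3\lceil\log_2T\rceil+3$ contains a complete group and so determines its own position. A symbol used at time $t$ will always carry the $t$th label.

*Step 1: three maps.* We apply Lemma 9 to the following maps on a box. In each case $p$ collects the expanding coordinates and $q$ collects all the others.

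(a) The *plain map* is $F$ itself. Here $p=\xi$, and $\mathcal Q$ is given by $|\zeta|\le1$ and $|s|,|v|\le\rho$.

(b) A *frame* is a $5\times2$ matrix $\partial z=(\partial\xi,\partial\zeta,\partial s,\partial v)$. The *framed map* at time $t<T_1$ is

$$(z,\partial z)\mapsto\big(F(z),\ \lambda_t^{-1}DF(z)\,\partial z\big).$$

Here $p=(\xi,\partial\xi)$. To the inequalities defining $\mathcal Q$ we add $|\partial\zeta|,|\partial s|,|\partial v-I|\le\rho$.

(c) The *paired map* is used only when $\lambda_t=1$. It applies (b) to two framed points $(z,\partial z)$ and $(\tilde z,\partial\tilde z)$ in the same box, written in the secant coordinates

$$\tilde z=z+\sigma r,\qquad r=(r_\xi,r_\zeta,1,r_v),\qquad \partial\tilde z=\partial z+r\,\partial\sigma+\sigma\,\partial r. \tag{13}$$

The $s$-row of $\partial r$ is zero. Put $\bar F=\int_0^1DF(z+\tau\sigma r)\,d\tau$, and let $\ell$ be the $s$-component of $\bar Fr$. Then

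$$z'=F(z),\qquad \sigma'=\ell\sigma,\qquad r'=\bar Fr/\ell, \tag{14}$$

and $(\partial z,\partial\sigma,\partial r)$ is transformed by the derivative of (14). These formulas remain regular at $\sigma=0$. Here $p=(\xi,\partial\xi,r_\xi,\partial r_\xi)$. To the inequalities of (b) we add

$$|\sigma|,|r_\zeta|\le2,\qquad |\partial\sigma|,|\partial r_\zeta|,|r_v|,|\partial r_v|\le\rho.$$

In all cases $p_0=(c_\alpha,0)$. On the domain in Lemma 9, both $z$ and $\tilde z$ lie in $\Pi_\alpha$ at distance at least $\mu$ from its boundary.

For $F_0$ we have $\ell=\frac12$ and

$$r_\xi'=\frac{2r_\xi}{\mu},\qquad r_\zeta'=2\mu r_\zeta,\qquad r_v'=2\big(r_v+Ar_v+Bv+b+(s+\sigma)Br_v\big). \tag{15}$$

Thus all three model maps have the form $H_0$, with $\operatorname{Lip}G=O(1)$. The maps involve at most two derivatives of $F$. Given $\eta$, we may therefore shrink $\mathcal O$ so that Lemma 9 applies to them, and so that $\ell$ is within $\eta$ of $\frac12$ in $C^1$. We choose $\eta$ so small that every term $C\eta$ below is less than $\rho^2$. Transformed graphs are restricted to $Q$ unless stated otherwise.

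*Step 2: feedback choice of symbols.* For an ordinary symbol and $q\in\mathcal Q$, formulas (4) and (15) and their derivatives give, in the model,

$$\begin{aligned}v'&=v+a+O(\rho^2),&\qquad \partial v'&=\lambda_t^{-1}(\partial v+A)+O(\rho^2),\\ r_v'&=2(r_v+b)+O(\rho^2),&\qquad \partial r_v'&=2(\partial r_v+B)+O(\rho^2).\end{aligned}$$

Given a framed or paired graph $h$, evaluate these coordinates at $q=h(0)$. Choose the symbol with $\beta=0$ and with $a,A,b,B$ within $\rho^2$ of

$$-v,\qquad\lambda_tI-\partial v,\qquad-r_v,\qquad-\partial r_v,$$

respectively. For a framed graph, take $b=0$ and $B=0$.

The remaining coordinates of $q$ are contracted. Hence $G(h(0))$ satisfies all the inequalities defining $\mathcal Q$ with a margin of $\rho/3$. By (11), if $h$ has slope at most $C\eta$, the new graph again takes values in $\mathcal Q$, and its slope is at most $\max(\operatorname{Lip}h,\eta)$. The procedure can be repeated indefinitely. The same is true of plain graphs under reset symbols.

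*Step 3: branching.* Suppose that at time $t_i$ we have a framed graph of slope at most $2\eta$. Transform it by the symbol $\alpha^0$ of Step 2, and also by the symbol $\alpha^1$ that differs from $\alpha^0$ only in having $\beta=1$. This gives two graphs over $4Q$, of slope at most $2\eta$. They are within $C\eta$ of two constants, which differ by $c_{\alpha^1}-c_{\alpha^0}$ in $\zeta$, by $1$ in $s$, and in nothing else. To the second graph apply the shift

$$(z,\partial z)\mapsto(z-\kappa_i\lambda^{-N}\partial z\,e_1,\ \partial z). \tag{16}$$

By (7), $|\kappa_i|\lambda^{-N}\le\eta$ for large $N$.

Consider all pairs formed by a point of the first graph and a point of the shifted second graph. They are parametrized by $(p^0,p^1)\in4Q\times4Q$. In the coordinates (13), this parametrization differs by at most $C\eta$, in both the uniform and the Lipschitz norms, from an affine one. The expanding part of the affine parametrization is $(p^0,p^1-p^0)$. Its other coordinates are constant: those of the first point are $G(h(0))$, and

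$$\sigma=1,\qquad r_\zeta=c_{\alpha^1}-c_{\alpha^0},\qquad \partial\sigma=\partial r_\zeta=0,\qquad r_v=0,\qquad\partial r_v=0.$$

By the contraction principle, the set of pairs contains a paired graph over $[-1,1]^6$, of slope at most $C\eta$ and with values in $\mathcal Q$. This is the graph at time $t_i+1$.

Continue by Step 2 until time $t_i+N$. By (11), the slope is then at most $2\eta$ if $N$ is large. Set $r_\xi=0$ and $\partial r_\xi=0$, and forget the second point. What remains is a framed graph of slope at most $2\eta$.

*Step 4: closing.* Apply the $N$ reset symbols with the labels of times $T_1,\dots,T-1$ to the plain graph $h=0$. Call the result $h_*$. At time $0$, take the framed graph on which $z\in\operatorname{graph}h_*$, $\partial\zeta=\partial s=0$, and $\partial v=I$. Proceed to time $T_1$, using Step 3 on the intervals $[t_i,t_i+N]$ and Step 2 elsewhere.

At time $T_1$, set $\partial\xi=0$, forget the frame, and apply the same $N$ reset symbols. For these symbols $\operatorname{Lip}G=\frac12$. By (12), the final graph is within $(2/3)^N$ of $h_*$.

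Each point of the final graph can be pulled back through the whole construction. Where coordinates were forgotten, we restore them using the zero values chosen there. At each branching we follow the first point. This defines a continuous map $\xi_T\mapsto\xi_0$ of $[-1,1]$ into itself. Choose a fixed point. We obtain a *reference orbit* $z_0,\dots,z_T$ with $|z_T-z_0|\le(2/3)^N$, carrying frames for $t\le T_1$. For $T_1<t<T$ use the frame $(0,0,0,I)$. At time $T\equiv0$ use the point and frame of time $0$.

For each $i$, the second points give a framed *variant* on $[t_i+1,t_i+N]$. Undo (16), pull back by $\alpha^1$, and continue along the framed graphs to time $t_i-N$. Define $z_t^\omega$ and its frame to be those of the $i$th variant if $|t-t_i|<N$ and $\omega_i=1$. Otherwise use the reference orbit. Let $E_t^\omega$ be the matrix whose first three columns are those of the identity and whose last two columns are the frame.

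*Step 5: verification.* Every point to which one of the three maps is applied satisfies $|p-p_0|\le10\mu\le\rho$ and $q\in\mathcal Q$. Together with (13), this gives (i) and $E_t^\omega=I+O(\rho)$.

For $t\le t_i$, the framed variant and reference differ by at most $2(3\mu)^{t_i-t}$, by Lemma 9. For $t>t_i$ we have $\sigma'=\ell\sigma$ and $\partial\sigma'=\ell\,\partial\sigma+\sigma\,\partial\ell$, with $|\partial\ell|\le C\eta$. Thus $|\sigma|+|\partial\sigma|$ is multiplied by at most $2/3$ at each step. By (13), the points and frames differ by at most $C(2/3)^{t-t_i}$. This proves (iii).

It also bounds by $C(2/3)^N$ the mismatch made when passing between the reference orbit and a variant. The only other jumps are the closing error and (16), so (8) follows.

The first three columns of (9) follow from (4), because $E_t^\omega$ and its inverse fix the first three unit vectors. For $t<T_1$, the last two columns follow from the definition of the framed map. For $t\ge T_1$ they follow from the reset formulas, since $\partial\xi_t=0$. This proves (ii).

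Finally, the jumps in (8) are exponentially small in $N$. If two of the points are closer than $N^{-C_1}$ with $C_1$ large, their successors stay within $\mu$ of each other for $3\lceil\log_2T\rceil+3$ steps. They then visit the same boxes and read the same labels, so their times coincide. This proves (iv). □

*Proof of Proposition 7.* We omit the superscript $\omega$ and put $S=\kappa\cdot\omega$. For $0\le t\le T_1$, define

$$w_t=(\lambda_0\cdots\lambda_{t-1})^{-1},\qquad S_t=\sum_{i:\,t_i<t}\kappa_i\omega_i.$$

For $T_1<t<T$, put $w_t=1$ and $S_t=0$. Then $w_0=w_{T_1}=1$, and $w_t=\lambda^N$ for $N\le t\le T_1-N$. Neighboring weights differ by a factor of at most $\lambda$.

For $x\in\mathbb R^5$, let $x^h$ denote its first three coordinates and $x^v$ its last two. On $T$-periodic sequences use the norms

$$\|x\|_*=\max_tw_t|x_t|+\sum_tw_t|x_t^h|+\sum_{t\ge T_1}|x_t|,\qquad \|\varphi\|_1=\sum_tw_{t+1}|\varphi_t|.$$

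The equation $x_{t+1}=D_tx_t+\varphi_t$ has a unique periodic solution, and

$$\|x\|_*=O(\|\varphi\|_1). \tag{17}$$

For the first three coordinates, this follows by summing the weighted scalar recursions over a period, with the first one read backward. For the last two, $w_tx_t^v$ changes by $w_{t+1}\varphi_t^v$ when $t<T_1$. At the other $N$ steps it is halved before this term is added. Hence its maximum, and its sum over those $N$ steps, are $O(\|\varphi\|_1)$.

Since the last two columns of $K_t$ vanish for $t<T_1$, we also have

$$\|(K_tx_t)\|_1=O(\rho)\|x\|_*. \tag{18}$$

Write a periodic sequence near $(z_t)$ as $y_t=z_t+E_t(x_t+S_te_1/w_t)$. By (8), (9), and the identity $\lambda_t/w_t=1/w_{t+1}$ for $t<T_1$, the equation $y_{t+1}=F(y_t)+d_t$ is equivalent to

$$x_{t+1}=D_tx_t+K_tx_t+E_{t+1}^{-1}d_t+j_t+\mathcal R_t(x_t). \tag{19}$$

Here $j_t=0$ for $t\ne T_1$, and $|j_{T_1}|\le|S|$. The remainder is continuous and satisfies

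$$|\mathcal R_t|\le C\big(|y_t-z_t|^2+(2/3)^N\big).$$

Suppose that $|y_t-z_t|\le\Delta$ for all $t$, where $\lambda^{-N/4}\le\Delta\le\mu$. For $N\le t\le T_1-N$, (7) gives $|S_t|/w_t\le\lambda^{-3N/4}$. Hence $|x_t|\le C\Delta$ and

$$w_t|y_t-z_t|^2\le C\big(w_t|x_t|^2+\lambda^{-N/2}\big)\le C\big(\Delta\|x\|_*+\lambda^{-N/2}\big).$$

At all other times $S_t\in\{0,S\}$, and the left side is at most $C\Delta(\|x\|_*+|S|)$. Since $(2\lambda/3)^N\le\lambda^{-N/2}$, we obtain

$$\|\mathcal R\|_1\le CT\big(\Delta(\|x\|_*+|S|)+\lambda^{-N/2}\big). \tag{20}$$

To prove (i), take $S=0$ and $d=0$. Send $x$ to the periodic solution of the linear equation with forcing $K_tx_t+\mathcal R_t(x_t)$. On the ball $\|x\|_*\le\lambda^{-N/4}$ we may take $\Delta=C\lambda^{-N/4}$. By (17), (18), and (20), the image has norm at most $O(\rho)\lambda^{-N/4}+CT\lambda^{-N/2}$. The ball is thus mapped into itself, and Brouwer's theorem gives the required orbit.

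To prove (ii), complete the given sequence by $y_t=z_t$ for $T_1<t<T$, and take $\Delta=T^{-2}$. Then $|d_t|\le CT^{-2}$ for $t\ge T_1$. Put

$$M=\sum_{t<T_1}w_{t+1}m_t\ge0.$$

Apply (17) to (19), and absorb the multiples of $\|x\|_*$ coming from (18) and (20). This gives

$$\|x\|_*=O(M+|S|)+o(1),\qquad \|\mathcal R\|_1=o(1)\,(M+|S|+1),$$

where $o(1)$ tends to zero uniformly as $N\to\infty$.

Now multiply the $v$-component of (19) by $w_{t+1}$ and sum over $t<T_1$. Since all $m_t$ are nonnegative,

$$x_{T_1}^v-x_0^v=Me_2+O(\rho)(M+\|x\|_*)+O(\|\mathcal R\|_1).$$

The left side equals $-Se_1+o(1)$, because $y_0$ and $y_{T_1}$ are within $T^{-2}$ of $z_0$ and $z_{T_1}$. Consequently,

$$\max(M,|S|)=|Se_1+Me_2|\le O(\rho)(M+|S|)+o(1).$$

For small $\rho$ and large $N$, this forces $|S|<1$. As $S$ is an integer, $S=0$. □

*Proof of Proposition 8.* Call the points $z_t^\omega$ *nodes*. Let $\Gamma$ be the union of the uncontrolled arcs from each node to its image under $F$. Put $\Delta=N^{-C_2}$, where $C_2$ is large compared with $C_1$, and define

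$$\psi(u,y)=|u|_1+\max\{0,\operatorname{dist}(y,\Gamma)-\Delta\}.$$

Let $\chi_i(z)\in[0,1]$ be a cutoff centered at the node of time $t_i$ with $\omega_i=1$. It equals $1$ within distance $\frac13N^{-C_1}$ and $0$ beyond distance $\frac23N^{-C_1}$, and is linear in the distance in between. Let $\varphi(\theta)$ be the hat function of integral $1$ supported in $|\theta|\le\Delta$. Put

$$\pi_i(u,y)=\chi_i(z)\,\varphi(\theta)\,\nabla\theta\cdot f(u,y),$$

extended by zero. All these functions have norms bounded by a power of $N$.

Call a relaxed trajectory on $[0,L]$, with $L\ge1$, *good* if the integral of $\psi$ along it is at most $\Delta^2$. Speeds are bounded, so a good trajectory stays within $C\Delta$ of $\Gamma$. By (8), each of its crossings of the section is within $C\Delta$ of a node. By Proposition 6(iv), the time of that node is well defined. By Lemma 5 and (8), it increases by one at the next crossing.

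Call $T$ consecutive crossings $y_0,\dots,y_{T-1}$ with times $0,\dots,T-1$ a *lap*. The boxes visited at the times $t_i$ determine a vector $\omega$. We claim that

$$|y_t-z_t^\omega|\le T^{-2}\qquad\text{for all }t. \tag{21}$$

Choose $C_3$ so large that two nodes of the same time are within $T^{-2}/2$ of each other whenever this time is farther than $C_3\log N$ from every $t_i$. This is possible by Proposition 6(iii), and it gives (21) at such times. For $|t-t_i|\le C_3\log N$, iterate forward or backward from $t_i$. Since $F$ is bi-Lipschitz on $\Pi$, Lemma 5 and (8) give $|y_t-z_t^\omega|\le C^{1+|t-t_i|}\Delta$. This is at most $T^{-2}$ when $C_2$ is large. The claim follows.

By Lemma 5 and Proposition 7(ii), the vector $\omega$ of every lap satisfies $\kappa\cdot\omega=0$. A complete passage through $|\theta|\le\Delta$ contributes exactly $1$ to the integral of $\pi_i$ if it occurs at the center node of $\chi_i$, and $0$ otherwise. Each lap therefore contributes its own $\omega\in\mathcal K$ to the integral of $\pi$. Incomplete laps and passages at the two ends contribute at most $4$ to each coordinate. Thus the average of $\pi$ along a good trajectory is within $4/L$ of $\mathcal K$.

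Every $\gamma\in W$ is the expectation of the occupational measure on $[0,L]$ of a random relaxed trajectory. This is established in the proof of [13, Proposition 5], formula (70), on the basis of [25]. By Markov's inequality, the random trajectory fails to be good with probability at most $L\gamma(\psi)/\Delta^2$. Since $\mathcal K$ is convex and contains $0$,

$$\operatorname{dist}(\gamma(\pi),\mathcal K)\le\frac4L+N^CL\,\gamma(\psi).$$

If $0<\gamma(\psi)\le1$, take $L=\gamma(\psi)^{-1/2}$ to obtain (10). If $\gamma(\psi)=0$, let $L\to\infty$. If $\gamma(\psi)>1$, use the bound on $|\pi|$.

For a solution $\omega$, let $\gamma_\omega\in W$ be the occupational measure of the uncontrolled periodic trajectory given by Proposition 7(i). It stays within $C\lambda^{-N/4}<\Delta$ of $\Gamma$, so $\gamma_\omega(\psi)=0$. Its period $\tau_\omega$ is at most $2T\le10N^2$, and the integral of $\pi$ over a period is $\omega$. □

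We now state the result needed from [21]. The *psd rank* of a matrix is the least $J$ for which its entries can be written as $\operatorname{tr}(A_IB_x)$, with positive semidefinite $J\times J$ matrices indexed by its rows and columns.

For $\phi:\{0,1\}^k\to[0,1]$, let $M_j^\phi(I,x)=\phi(x_I)$. Here $I$ ranges over the $k$-element subsets of $\{1,\dots,j\}$, and $x\in\{0,1\}^j$. Let $\mathbb E$ denote the uniform average on $\{0,1\}^k$. A *pseudo-density of degree $d$* is a function $D$ on this cube with $\mathbb ED=1$ and $\mathbb EDq^2\ge0$ for all polynomials $q$ of degree at most $d/2$.

By [21, Theorem 3.8], if $\mathbb ED\phi<-\delta$ for some $\delta\in(0,1]$ and $j>2k$, then

$$\operatorname{rk}_{\rm psd}M_j^\phi\ge\left(\frac{c_0\,\delta\,j}{d\,k^2\|D\|_\infty\log j}\right)^{d/4}\left(\frac{\delta}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb E\phi},$$

with an absolute constant $c_0>0$. By [21, Theorem 5.3], for odd $k\ge3$ there is a pseudo-density of degree $k$, due to Grigoriev, with $\|D\|_\infty\le k^{3/2}$ and $\mathbb ED(\sum x_i-k/2)^2=0$.

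Take $\phi=k^{-2}\big((\sum x_i-k/2)^2-\frac18\big)$, $\delta=1/(9k^2)$, and $j=k^7$. For large odd $k$ we obtain

$$\operatorname{rk}_{\rm psd}\left[\Big(\sum_{i\in I}x_i-\frac k2\Big)^2-\frac18\right]_{I,x}\ge2^k. \tag{22}$$

Shifted matrices of this kind are also used in [14]. Sharper bounds for $M_j^\phi$ are given in [19], but are not needed here.

*Proof of Theorem 1.* Part (i) is Proposition 4. By Remark 3, the following argument proves (ii) and (iii) together.

We use the usual reduction to subset sum, as in [2, 23]. Given $j$, introduce binary variables $\omega_0,\omega_1,\dots,\omega_j$, and four more for each pair $1\le i<i'\le j$. Impose the equations

$$\omega_{ii'}^{00}+\omega_{ii'}^{01}+\omega_{ii'}^{10}+\omega_{ii'}^{11}=\omega_0,\qquad \omega_{ii'}^{10}+\omega_{ii'}^{11}=\omega_i,\qquad \omega_{ii'}^{01}+\omega_{ii'}^{11}=\omega_{i'}. \tag{23}$$

The nonzero binary solutions are the vectors $\omega(x)$, $x\in\{0,1\}^j$, determined by $\omega_0=1$, $\omega_i=x_i$, and $\omega_{ii'}^{11}=x_ix_{i'}$.

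The residuals in (23) are integers of modulus at most $4$. Adding the equations with the weights $1,10,10^2,\dots$ therefore gives one equation $\kappa\cdot\omega=0$ with the same binary solutions. It has $n=O(j^2)$ variables, and $\log|\kappa|_1=O(j^2)$. Hence (7) holds with $N=j^3$ for large $j$. Let $\pi$ and $\psi$ be given by Proposition 8.

Each multilinear quadratic polynomial in $x$ equals $\Lambda(\omega(x))$ for a linear form $\Lambda$ with the same coefficients. If the polynomial is nonnegative on $\{0,1\}^j$, then $\Lambda\ge0$ on $\mathcal K$. Take $j=k^7$ with $k$ odd, and let $\Lambda_I$ correspond to $(\sum_{i\in I}x_i-k/2)^2-\frac14$. Then $\Lambda_I\ge0$ on $\mathcal K$, and the moduli of its coefficients sum to $O(k^2)\le N$.

Consider a program of size $J$ and accuracy $\epsilon$, and put $\epsilon'=2\epsilon N^{C_0}$. Apply (3) to all linear combinations of $\psi$ and the $\pi_i$. Comparing support functions shows that the convex sets

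$$\big\{\big((\ell_{\pi_i}(X))_i,\ \ell_\psi(X)\big):X\in P\big\}\qquad\text{and}\qquad\{(\gamma(\pi),\gamma(\psi)):\gamma\in W\}$$

are at Hausdorff distance less than $\epsilon'$ in the maximum norm. Let $P'$ consist of the pairs $(X,\bar\omega)\in P\times\mathbb R^n$ such that

$$|\ell_{\pi_i}(X)-\bar\omega_i|\le\epsilon'\ \text{ for all }i,\qquad \ell_\psi(X)\le\epsilon',\qquad \bar\omega_0\ge\frac1{10N^2}.$$

This set is defined on an affine space by a linear matrix inequality $\mathcal A(X,\bar\omega)\succeq0$ of order $J+2n+2$. By Proposition 8(i), for each $x$ it contains a point with $\bar\omega=\omega(x)/\tau_{\omega(x)}$. By (10), every point of $P'$ satisfies

$$\operatorname{dist}(\bar\omega,\mathcal K)\le2\epsilon'+N^{C_0}\sqrt{2\epsilon'}\le N^{-4},$$

provided that $\epsilon\le N^{-C_4}$ with $C_4$ large. Hence, on $P'$,

$$\Lambda_I(\bar\omega)+\frac{\bar\omega_0}{8}\ge-N^{-3}+\frac1{80N^2}>0. \tag{24}$$

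An affine function that is nonnegative on $P'$ equals $\operatorname{tr}(\mathcal B\mathcal A)+b_0$ there, for some $\mathcal B\succeq0$ and $b_0\ge0$. This is the factorization principle of [12, 16]. It follows from semidefinite duality, since Slater's condition holds after restricting to the affine hull of $P'$ and to the range of $\mathcal A$ at a relative interior point.

Apply this to (24) and evaluate at the points chosen for each $x$. The resulting matrix is the one in (22), with its columns divided by the positive numbers $\tau_{\omega(x)}$. Scaling columns does not change the psd rank, so

$$J+2n+3\ge2^k.$$

Since $N=k^{21}$, we may take the largest odd $k$ with $k^{21C_4}\le1/\epsilon$. As $n=O(k^{14})$, this gives $J\ge\exp(\epsilon^{-c})$ for small $\epsilon$, with $c=1/(22C_4)$. □

*Proof of Theorem 3.* Given a graph on $j$ vertices and an integer $0\le j'\le j^2$, it is NP-complete to decide whether some cut has at least $j'$ edges. Use (23) with $N=j^3$. Let $\Lambda$ correspond to the quadratic polynomial $j'-\frac12-\operatorname{cut}(x)$. The moduli of its coefficients sum to at most $N$ for large $j$. Put

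$$g=\Lambda(\pi)+N^{2C_0+5}\psi.$$

If the required cut exists, Proposition 8(i) gives $G^*(g)\le-1/(20N^2)$. Otherwise $\Lambda\ge0$ on $\mathcal K$, and (10) gives, for every $\gamma\in W$,

$$\gamma(g)\ge-N^{C_0+1}\sqrt{\gamma(\psi)}+N^{2C_0+5}\gamma(\psi)\ge-\frac1{4N^3}\ge-\frac1{40N^2}.$$

The norm of $g$ is at most a fixed power of $N$. After dividing by this power, the two cases are distinguished by an approximation of accuracy $\epsilon=N^{-C}$.

The functions $\pi$ and $\psi$ depend only on $f$ and $j$, and not on the graph. Their values on the net, to $C\log N$ binary places, form an advice string of polynomial length. From this string and the graph, an $\epsilon$-table of the normalized cost is computed in polynomial time. The assumed algorithm then decides the maximum cut problem in $\mathrm{P/poly}$. □
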